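# Streaming Semidefinite Programs: Sublinear Space Requires Polynomially Many Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove lower bounds for semidefinite programs (SDP) whose $m$ constraint matrices, each of size $n\times n$, arrive in a stream. Song, Ye and Zhang [SYZ23] solve such programs to high accuracy in $\widetilde O(m^2+n^2)$ space and $\widetilde O(\sqrt n)$ passes, and ask whether fewer passes suffice. We show that any polynomial saving over the input size costs polynomially many passes. A randomized algorithm with $s\ge m^2+n^2$ bits of space needs
$$(mn^2/s)^{1/10}/n^{o(1)}$$
passes to reach inverse polynomial accuracy. The exponent improves to $1/8$ when $m\le n$. In particular, for $m=n$, an algorithm with $n^{o(1)}$ passes needs $n^{3-o(1)}$ space, essentially the cost of storing the input. The bounds are unconditional and allow unlimited running time. Our main tool is a mixing theorem for products of high-entropy orthogonal matrices interleaved with Hadamard sign patterns.

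## 1 Introduction

Semidefinite programming is a basic tool of convex optimization and approximation algorithms [GW95, ARV09]. A long line of work has reduced its running time, mostly through interior point methods (IPM) [NN94, JKL+20, HJS+22, SZ26]. We use the following form of the problem.

**Definition 1.1** (SDP instance). An instance consists of symmetric matrices $C,A_1,\dots,A_m\in\mathbb R^{n\times n}$ and a vector $b\in\mathbb R^m$. Its value is
$$\mathrm{OPT}=\max\{\langle C,X\rangle:\ \langle A_i,X\rangle=b_i\ \ \forall i\in[m],\ X\succeq0\}.$$
The dual program minimizes $b^\top y$ subject to $\sum_i y_iA_i\succeq C$.

An instance contains $\Theta(mn^2)$ numbers, while a solution contains only $n^2$. This makes it attractive to read the constraints from a stream. Song, Ye and Zhang [SYZ23] sketch the Hessian of the log-barrier and obtain $\widetilde O(m^2+n^2)$ space with $O(\sqrt n\log(n/\epsilon))$ passes. Their pass count is the iteration count of the IPM, and improving it is one of their open problems. The recent barrier of Song and Zhang [SZ26] lowers the iteration count to $\widetilde O(\sqrt m)$, which is still polynomial.

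A streaming algorithm need not follow a central path, however. Least squares and spectral sparsification admit sublinear space with very few passes. This leads to our question:

> *Can SDP be solved in polylogarithmically many passes, with space polynomially smaller than the input?*

We answer it in the negative.

### 1.1 Our Results

**Theorem 1.2** (Main result, informal version of Theorem 3.4). Let $s\ge m^2+n^2$. Every randomized streaming algorithm that solves SDP to accuracy $1/\mathrm{poly}(n)$ with $s$ bits of space makes at least
$$(mn^2/s)^{1/10}\cdot e^{-O(\sqrt{\log n})}$$
passes. If $m\le n$, the exponent $1/10$ can be replaced by $1/8$.

Fix $\delta>0$ and let $n^\delta\le m\le n^{2-\delta}$. This is the whole range in which [SYZ23] saves a polynomial factor in space. Here Theorem 1.2 determines the space complexity of $n^{o(1)}$-pass algorithms: it is $mn^{2\pm o(1)}$. For $m\le n$ and the space budget of [SYZ23], the theorem requires $m^{1/8}/n^{o(1)}$ passes. The hard instances have $O(\log n)$-bit entries and polynomially bounded solutions, and even their optimal value is hard to estimate.

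The closest earlier lower bounds concern linear programs and graphs. Assadi, Karpov and Zhang [AKZ19] prove that $p$ passes over a two-dimensional linear program with $N$ constraints require $\Omega(N^{1/(2p)}/p^3)$ space. For maximum flow on $N$ vertices with very large capacities, the bound $\widetilde\Omega(N^2/p^5)$ of [ACK19] was improved to $\widetilde\Omega(N^2/p^3)$ in [AGL+24]; see [BSW26] for algorithms.

A diagonal SDP contains only $O(mn)$ numbers and fits in the memory of [SYZ23], so our bound has to use non-diagonal instances. We know of no earlier multi-pass lower bound for SDP above $\widetilde O(m^2+n^2)$ space. The lower bound of Garber and Hazan [GH12] counts entry queries and does not apply to streams.

### 1.2 Technique Overview

**Making all $mn^2$ numbers matter.** Suppose several players each hold an orthogonal $d\times d$ matrix. Versions of the task of estimating an entry or the trace of their product are known to need $d^{\Omega(1)}$ communication [Raz99, AGL23]; see [GV19] for finite groups. They cannot need much more than $d$, since the players can pass a vector along. We need $d^2$.

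We therefore insert a diagonal sign matrix $Z_w$ between consecutive factors, where the *seed* $w$ takes $d$ values. We show that unless $d^{2-o(1)}$ bits are revealed, for most seeds the product sends a small cap to an almost uniform point of the sphere.

The proof has three parts. First, the information revealed about a factor is essentially confined to a small subspace. This is a linear analogue of fixing coordinates in lifting theorems [GPW17]. Second, few seeds admit a trajectory that stays close to all of these subspaces. Third, for every other seed the gradient of the output density decays geometrically.

**Making passes matter.** We arrange these products in $T$ layers, with $M$ independent *keys* per layer. In each layer one bit is planted at one (key, seed) address, and it determines the address in the next layer. This is a form of pointer chasing [NW93]. We bound the likelihood ratio of the planted input from below by a supermartingale, so that the errors of the layers add up.

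**Making an SDP follow the pointers.** Each product is checked by a quadratic form, as in Kitaev's circuit-to-Hamiltonian construction [KSV02]. The dual variables select the gates. A convex program can also select mixtures of gates, and this interference must stay below $1/T$ per layer. We control it by tagging the gates with nearly orthogonal vectors, as in quantum fingerprinting [BCWW01]. When $m>n$ there are more keys than rows, and we superpose their constraints in random subspaces.

### 1.3 Open Problems

**The Right Exponent.** Our tradeoff does not match the known upper bound for polynomially many passes. For $m=n$ and $\widetilde O(n^2)$ space, the pass complexity lies between $n^{1/8-o(1)}$ and $\widetilde O(n^{1/2})$.

**Few Constraints.** Because of the factor $e^{O(\sqrt{\log n})}$, the theorem says nothing when $m$ is polylogarithmic in $n$. Can this loss be made polylogarithmic?

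## 2 Preliminary

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. A subspace is identified with its orthogonal projector. The Frobenius distance from $Y$ to the matrices of rank at most $k$ is $\mathrm{dist}_k(Y)$.

For a distribution $\mu$ on tuples of orthogonal matrices, $\mathrm{KL}(\mu)$ is its relative entropy with respect to Haar measure. Integrals over the unit sphere use the uniform probability measure. For a density $\varphi$ on the sphere, $\mathrm{TV}(\varphi)=\int(1-\varphi)_+$ is its total variation distance from uniform.

### 2.1 Streaming Model and Accuracy Guarantee

In each pass, $C,b,A_1,\dots,A_m$ arrive in a fixed order. The algorithm keeps $s$ bits between consecutive items, and its output is a function of its final memory. Computation on the current item is free, as is access to a random string.

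Suppose all feasible $X$ satisfy $\|X\|\le R$. As in [JKL+20, SYZ23], an *$\epsilon$-accurate solution* is a matrix $\widehat X\succeq0$ with
$$\langle C,\widehat X\rangle\ge \mathrm{OPT}-\epsilon\|C\|R,\qquad \sum_i|\langle A_i,\widehat X\rangle-b_i|\le4n\epsilon\Big(R\sum_i\|A_i\|_*+\|b\|_1\Big).$$

### 2.2 Probabilistic Tools

**Lemma 2.1** ([Tro12]). Let $B_k$ be fixed $d_1\times d_2$ matrices, and let $g_k$ be independent standard Gaussians or uniform signs. Put $v=\max(\|\sum B_kB_k^\top\|,\|\sum B_k^\top B_k\|)$. Then $\Pr[\|\sum g_kB_k\|\ge t]\le(d_1+d_2)e^{-t^2/2v}$.

**Lemma 2.2** ([Mec19]). Let $N\ge3$, and let $f:SO(N)\to\mathbb R$ be $\lambda$-Lipschitz in the Frobenius norm. Under Haar measure, $\Pr[f\le\mathbb Ef-t]\le e^{-\Omega(Nt^2/\lambda^2)}$.

**Lemma 2.3** (A consequence of [CP11, Lemma 3.1]). Let $d'\le d$ and $\tau\le1/2$. Every set of $d\times d'$ matrices of rank at most $k$ and Frobenius norm at most one contains a $\tau$-net of size $(1/\tau)^{O(dk)}$.

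**Lemma 2.4** ([RV13, Ver18]). Let $E\in\{\pm D^{-1/2}\}^{D\times d'}$ be uniform. For fixed $u$, symmetric $A$ and $t\ge1$,
$$\Pr\Big[\big|u^\top EAE^\top u-\|u\|^2\mathrm{tr}A/D\big|> t\|u\|^2\|A\|_F/D\Big]\le2e^{-\Omega(t)}.$$
If $D/d'$ exceeds a large constant, the least singular value of $E$ is at least $1/2$ with probability $1-e^{-\Omega(D)}$.

**Fact 2.5.** The following hold on the unit sphere of $\mathbb R^N$.

- A distribution with mean $v$ has relative entropy at least $N\|v\|^2/2$ from uniform.
- Every Lipschitz function $f$ satisfies $\|f-\int f\|_1\le\pi\|\nabla f\|_1$.

The first claim follows from $\int e^{\langle\theta,x\rangle}dx\le e^{\|\theta\|^2/2N}$ and the variational formula for entropy. For the second, integrate $\|\nabla f\|$ along the half great circle that starts at a random point and passes through another.

## 3 Our Hard Instance and Analysis

Throughout, $d=2^q$ is sufficiently large. The symbol $\Gamma$ denotes a quantity $e^{O(\sqrt{\log d})}$ that may change between occurrences. Set
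$$J=\lceil\sqrt q\rceil,\quad \tau=8^{-J-1},\quad r_0=2^J\tau^{-3},\quad r=(J+1)r_0,\quad \eta=\frac{\tau}{\sqrt{40r}},\quad L=r\lceil6\eta^{-2}\ln d\rceil.$$
Each of $1/\tau$, $r$, $1/\eta$ and $L$ is at most $\Gamma$.

**Definition 3.1** (Seeded product). Index the coordinates of $\mathbb R^d$ by $\mathbb F_2^q$. For a seed $w\in\mathbb F_2^q$, let $Z_w=\mathrm{diag}((-1)^{\langle w,x\rangle})_x$. For $U=(U_1,\dots,U_L)\in O(d)^L$, let
$$V_{w,i}(U)=U_iZ_w\cdots U_1Z_w,\qquad V_w=V_{w,L}.$$
Let $e=d^{-1/2}(1,\dots,1)$. Let $\varphi_0$ be the density on the sphere proportional to $(1/d-\angle(x,e))_+$.

**Definition 3.2** (The game). Let $M\le d^3$ be a power of four. Put $\ell=\log_2(Md)$, $g=\ell+1$ and $T=gp+1$, and assume $T\le d$.

- *Addresses.* An address is a pair $(j,w)\in\mathbb F_2^{\log_2M}\times\mathbb F_2^q=\mathbb F_2^\ell$. Draw uniform bits $\beta_1,\dots,\beta_T$. Set $a_1=0$ and $a_{t+1}=a_t+\beta_tu_t$, where $u_1,u_2,\dots$ cycles through the standard basis. Write $a_t=(j_t,w_t)$.
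- *Inputs.* Layer $\mathbf U_t$ consists of two tuples $U^+_{t,j},U^-_{t,j}\in O(d)^L$ for every key $j$. Given $\beta$, the layers are independent. With $V_\pm=V_{w_t}(U^\pm_{t,j_t})$, the density of $\mathbf U_t$ with respect to Haar measure is
$$\lambda_t=\int\varphi_0(V_+^\top y)\,\varphi_0((-1)^{\beta_t}V_-^\top y)\,dy.$$
- *Players.* There are $g$ teams of $2L$ players. Layer $t$ belongs to team $t\bmod g$. Player $(\pm,i)$ of that team holds the $i$-th matrix of $U^\pm_{t,j}$ for every $j$.
- *Protocol.* In turn $t=1,\dots,T-1$, the players of team $t\bmod g$ write $s$ bits each on a blackboard, in a fixed order. A referee reads the blackboard and guesses $\beta_T$.

Whenever $\lambda_t>0$, we have
$$\|V_+e-(-1)^{\beta_t}V_-e\|\le2/d.\tag{1}$$

**Definition 3.3** (Encoding). An encoding maps an input of the game to a symmetric matrix $S(y)$ that is affine in variables $y$, one of which is called $\nu$. Its *size* is the dimension of $S$. It has three properties.

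- *Locality.* The constant term is independent of the input. Each coefficient matrix depends on the input of at most one player. All entries have $O(\log d)$ bits.
- *Completeness.* Some $y$ with $\|y\|_\infty\le1$ and $\nu=\beta_T$ satisfies $S(y)\succeq0$.
- *Soundness.* If $y_0\ge0$ and $S(y)+y_0I\succeq0$, then $\nu\ge\beta_T/2-d^{O(1)}y_0$.

### 3.1 Main Result

**Theorem 3.4** (Main result, formal version of Theorem 1.2). There is an absolute constant $c_0$ such that the following holds for large $n$, with $\Lambda=e^{c_0\sqrt{\log n}}$. Consider the SDP instances in which

- all entries have $O(\log n)$ bits;
- all feasible $X$ have trace $R$, for a known $R\le n^{c_0}$;
- either $\mathrm{OPT}=0$ or $\mathrm{OPT}\in[1/2,1]$.

Suppose a $p$-pass algorithm with $s$ bits of space distinguishes the two cases with probability $2/3$.

1. If $m\le n$ and $p\le m^{1/5}/\Lambda$, then $s\ge mn^2/(\Lambda p^8)$.
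2. If $p\le\min\{m^{1/3},(n^2/m)^{1/9}\}/\Lambda$, then $s\ge mn^2/(\Lambda p^{10})$.

The same bounds hold for computing an $\epsilon$-accurate solution, for some $\epsilon=n^{-O(1)}$.

When $s\ge m^2+n^2$, we have $mn^2/s\le\min\{m,n^2/m\}$. An algorithm that exceeds the stated limits on $p$ therefore already meets the bound of Theorem 1.2, and that theorem follows.

*Proof.*

**Proof of the Gap.** Take an encoding from Lemma 3.11 or Lemma 3.12. Pad it with zero rows and columns to size $n$, using at least one, and with unused variables. Consider the dual program
$$\min\ \nu+Ry_0\quad\text{s.t.}\quad S(y)+y_0I\succeq0,$$
where $R=d^{O(1)}$ exceeds the coefficient in the soundness property. The zero row forces $y_0\ge0$, so the value lies in $[\beta_T/2,\beta_T]$. The program is strictly feasible, so the primal attains the same value. The primal constraint belonging to $y_0$ is $\mathrm{tr}X=R$.

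**Proof of the Simulation.** Put the input-independent items first in the stream. Order the other matrices by team, and then by player. Each player runs the algorithm on her matrices and posts its memory. One pass takes $g$ turns, so the players win the game with probability $2/3-o(1)\ge0.6$. Lemma 3.9 gives $s\ge Md^2/(\Gamma T)$.

**Proof of the Parameters.** We have $T=O(p\log n)$. Choose $\Lambda_0=e^{O(\sqrt{\log n})}$ large enough to absorb the factors $\Gamma$ and powers of $\log n$, and let $\Lambda$ be a large constant power of $\Lambda_0$. Take $d=\Theta(n/(\Lambda_0p^3))$.

For part 1, take $M=\Theta(m/(\Lambda_0p))$. Then $d\ge n^{2/5}\ge T$ and $M\le d^3$. The encoding of Lemma 3.11 has fewer than $m$ variables and size below $n$.

For part 2, take $M=\Theta(m/(\Lambda_0p^3))$. Then $d\ge n^{1/3}$ and $MT^6\le d^2$. The encoding of Lemma 3.12 fits in the same way.

Substituting these values into $s\ge Md^2/(\Gamma T)$ gives the two bounds.

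**Proof for Solvers.** Let $\widehat X$ be $\epsilon$-accurate, and let $y$ be the point given by completeness, with $y_0=0$. Then
$$\mathrm{OPT}-\epsilon\|C\|R\le\langle C,\widehat X\rangle\le\sum_iy_i\langle A_i,\widehat X\rangle\le\beta_T+\sum_i|\langle A_i,\widehat X\rangle-b_i|.$$
Both error terms are below $0.1$ for a suitable $\epsilon=n^{-O(1)}$. The referee knows $C$ and recovers $\beta_T$. ∎

### 3.2 Few Seeds Stay Near Small Subspaces

If the columns of $Y$ are indexed by distinct seeds, $\mathcal Z(Y)$ denotes the matrix obtained by multiplying column $w$ by $Z_w$.

**Lemma 3.5.** Suppose that

- $\mathcal E,\mathcal E'\subseteq\mathbb R^d$ are subspaces of the same dimension, at least $d/2$;
- $U:\mathcal E\to\mathcal E'$ is a Haar random isometry;
- the columns of $Y$ lie in $\mathcal E$ and have norm at most $\theta$.

Then $(\mathbb E\|\mathcal Z(UY)\|^k)^{1/k}=O(\theta\sqrt k)$ for every $k\ge q$.

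*Proof.* Let $G$ be a standard Gaussian $d\times d$ matrix. Its compression $G':\mathcal E\to\mathcal E'$ has polar decomposition $U|G'|$. The two factors are independent, and $\mathbb E|G'|=aI$ with $a=\Omega(\sqrt d)$. Two applications of Jensen's inequality give
$$a^k\,\mathbb E\|\mathcal Z(UY)\|^k\le\mathbb E\|\mathcal Z(G'Y)\|^k\le\mathbb E\|\mathcal Z(GY)\|^k.$$
Write $\mathcal Z(GY)=\sum_{x,x'}G_{xx'}B_{xx'}$. The only nonzero row of $B_{xx'}$ is row $x$, which equals $((-1)^{\langle w,x\rangle}Y_{x'w})_w$. Hence $\sum BB^\top=\|Y\|_F^2I$. By orthogonality of characters, $\sum B^\top B=d\cdot\mathrm{diag}(\|Y_{*,w}\|^2)$. Both have norm at most $d\theta^2$, and we integrate the tail bound of Lemma 2.1. ∎

Given $U_1,\dots,U_r\in O(d)$ and subspaces $P_1,\dots,P_r$, call a seed $w$ *trapped* if there are unit vectors $v_1,\dots,v_r$ with $v_{i+1}=Z_wU_iv_i$ and $\mathrm{dist}(v_i,P_i)\le\tau$ for all $i$.

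**Lemma 3.6.** Let $U_1,\dots,U_r$ be independent and Haar. With probability at least $1-e^{-d}$, for every $h$ and all subspaces $P_i$ of dimension at most $h$, the number of trapped seeds is $O(hq/\tau^2)$.

*Proof.* No seed is trapped when $h=0$. If the conclusion fails for some $h\ge1$, there is a set $\mathcal W$ of $Q$ trapped seeds with $c_1hq/\tau^2\le Q\le d/4$, where $c_1$ is a large constant. Let the columns of $Y_i$ be their vectors $v_i/\sqrt Q$. Then
$$\|Y_i\|_F=1,\qquad Y_{i+1}=\mathcal Z(U_iY_i),\qquad \mathrm{dist}_h(Y_i)\le\tau.$$

**First Step: choosing a scale.** Put $k_0=h$, $k_{l+1}=\lfloor k_l/2^J\rfloor$ and $\tau_l=8^l\tau$. Start at $(i,l)=(1,0)$. While some $i'\in[i,i+r_0)$ has $\mathrm{dist}_{k_{l+1}}(Y_{i'})\le\tau_{l+1}$, move to $(i',l+1)$.

Since $k_J=0$ and $\tau_J<1$, the process stops with $l<J$ and $i+r_0\le r$. Write $k=k_l\ge1$ and $k'=k_{l+1}$. We have
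$$\mathrm{dist}_k(Y_i)\le\tau_l,\qquad \mathrm{dist}_{k'}(Y_{i'})>8\tau_l\quad\text{for } i\le i'<i+r_0.$$

**Second Step: passing to a net.** Fix a $\tau$-net of the matrices of rank at most $k$ whose columns have norm at most $Q^{-1/2}$. The best rank-$k$ approximation of $Y_i$ is a projection of $Y_i$, so it lies in this set. Hence some net point $\widehat Y_i$ is within $2\tau_l$ of $Y_i$.

Define $\widehat Y_{i'+1}=\mathcal Z(U_{i'}\widehat Y_{i'})$. These maps are isometries, so for $i\le i'<i+r_0$,
$$\mathrm{dist}_{k'}(\widehat Y_{i'})\ge6\tau_l\quad\text{and}\quad\mathrm{dist}_h(\widehat Y_{i'+1})\le3\tau_l.\tag{2}$$

**Third Step: each event (2) is unlikely.** Fix $\mathcal W,h,i,l$ and the net point. Condition on the matrices before $U=U_{i'}$, and assume the first inequality in (2). Split $\widehat Y_{i'}=Y'+Y''$, where $Y'$ is its projection on the top $k'$ left singular vectors. Then
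$$\|Y''\|_F\ge6\tau_l,\qquad \|Y''\|^2\le1/(k'+1)\le2^J/k.$$

Condition also on the action of $U$ on those singular vectors. Now $A=\mathcal Z(UY')$ is fixed, and $B=\mathcal Z(UY'')$ has the same law as $-B$. Moreover,
$$\mathrm{dist}_h(A+B)+\mathrm{dist}_h(A-B)\ge\mathrm{dist}_{2h}(2B)\ge2\big(\|B\|_F-\sqrt{2h}\,\|B\|\big).$$
Lemma 3.5 gives $\mathbb E\,\mathrm{dist}_h(A+B)\ge6\tau_l-O(\sqrt{hq/Q})\ge5\tau_l$.

This distance is $\|Y''\|$-Lipschitz in the remaining isometry, which acts in dimension at least $3d/4$. Since $Y''$ has rank at most $d/4$, fixing the orientation of the isometry does not change the law of $B$. By Lemma 2.2, the conditional probability of (2) is at most $\exp(-\Omega(d\tau^2k/2^J))$.

All $r_0$ events therefore hold with probability at most $\exp(-\Omega(dk/\tau))$. There are at most $2^d\cdot drJ$ choices of $(\mathcal W,h,i,l)$, each with $(1/\tau)^{O(dk)}$ net points by Lemma 2.3. Since $\tau\to0$ as $d$ grows, a union bound finishes the proof. ∎

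### 3.3 Seeded Products Mix

We first locate the information revealed about a single matrix.

**Lemma 3.7.** Let $U\in O(d)$ have law $\mu$ with $\mathrm{KL}(\mu)\le d^2/100$. There is a subspace $P$ of dimension at most $32\,\mathrm{KL}(\mu)/d$ with the following property. If $\|x\|=1$, $\|Px\|\le\eta$, $v\perp x$ and $\|v\|\le1$, then
$$\mathbb E\big\|\mathbb E[Uv\mid Ux]\big\|^2\le\|v\|^2-\tfrac34\mathrm{dist}(v,P)^2+2\eta^2.$$

*Proof.* Start from $P=\{0\}$. While there are orthonormal $x',v'\perp P$ with
$$\mathbb E\big\|\mathbb E[Uv'\mid UP,Ux']\big\|^2>1/4,$$
add both to $P$. Under Haar measure, the conditional law of $Uv'$ is uniform on the unit sphere of a space of dimension $d-\dim P-1$. While this dimension is at least $d/2$, the chain rule and Fact 2.5 show that each step raises the relative entropy of $UP$ by at least $d/16$. So the process stops with $\dim P\le32\,\mathrm{KL}(\mu)/d\le0.32d$.

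Let $v''$ be the component of $v$ orthogonal to $P+\mathrm{span}(x)$. Given $UP$ and $Ux$, the vector $U(v-v'')$ is known and is orthogonal to $Uv''$. Jensen's inequality and the stopping rule give
$$\mathbb E\|\mathbb E[Uv\mid Ux]\|^2\le\|v-v''\|^2+\tfrac14\|v''\|^2=\|v\|^2-\tfrac34\|v''\|^2.$$
Finally, $|\langle(I-P)v,(I-P)x\rangle|=|\langle Pv,Px\rangle|\le\eta$. Hence $\|v''\|^2\ge\mathrm{dist}(v,P)^2-\eta^2/(1-\eta^2)$. ∎

**Theorem 3.8** (Mixing). There is a set $\mathcal B\subseteq O(d)^L$ of Haar measure at most $d^{-10}$ with the following property. Suppose that

- $U\sim\mu=\mu_1\otimes\dots\otimes\mu_L$;
- $x_0\sim\varphi_0$ is independent of $U$;
- $\varphi^w$ is the density of $V_w(U)x_0$.

Then
$$\frac1d\sum_w\mathrm{TV}(\varphi^w)\le\Gamma\Big(\frac{\mathrm{KL}(\mu)}{d^2}+\mu(\mathcal B)\Big)+d^{-3}.$$

*Proof.*

**First Step: exceptional seeds.** Split $[L]$ into blocks of $r$ consecutive indices. Let $\mathcal B$ consist of the tuples that violate one of these conditions:

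- every block satisfies the conclusion of Lemma 3.6;
- for every $i$, the matrix with columns $(Z_wV_{w,i-1}e)_w$ has norm $O(\sqrt q)$.

The latter matrix is orthogonal for $i=1$. For $i>1$, apply Lemma 3.5 with $k=20q$ and Markov's inequality. Thus $\mathcal B$ has Haar measure at most $d^{-10}$.

We may assume $\mathrm{KL}(\mu)\le d^2/100$. Let $P_i$ be the subspace that Lemma 3.7 gives for $\mu_i$. Each has dimension at most $h=32\,\mathrm{KL}(\mu)/d$.

Call $w$ *exposed at $i$* if $\|P_iZ_wV_{w,i-1}e\|\ge\eta/4$. Outside $\mathcal B$, only $O(hq/\eta^2)$ seeds are exposed at each $i$. Put
$$\theta_w=\sum_i\mu(w\text{ is exposed at }i),\qquad\theta'_w=\sum_{\text{blocks}}\mu(w\text{ is trapped in the block}).$$
The averages of $\theta_w$ and $\theta'_w$ over $w$ are at most $\Gamma(h/d+\mu(\mathcal B))$. It therefore suffices to prove, for each $w$,
$$\mathrm{TV}(\varphi^w)\le8\theta_w/\eta+2\theta'_w+d^{-3}.\tag{3}$$
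We may assume $\theta'_w<1/2$.

**Second Step: a truncated density.** Let $x_i=U_iZ_wx_{i-1}$. Let $\chi_i(x)$ be the function of $\|P_iZ_wx\|$ that equals one up to $\eta/2$, vanishes from $\eta$ on, and is linear in between. Define
$$f_0=\varphi_0,\qquad f_i(y)=\mathbb E\big[(\chi_if_{i-1})(Z_wU_i^\top y)\big].$$
Then $f_i$ is at most the density of $x_i$. Since $\|x_0-e\|\le1/d\le\eta/4$, the event $\|P_iZ_wx_{i-1}\|\ge\eta/2$ implies that $w$ is exposed at $i$. Consequently,
$$\int f_L=\mathbb E\prod_i\chi_i(x_{i-1})\ge1-\theta_w,\qquad\sum_i\|f_{i-1}\nabla\chi_i\|_1\le2\theta_w/\eta.\tag{4}$$

For a tangent vector field $\Phi$, let $(\mathcal K_i\Phi)(y)=\mathbb E[\chi_i(x)U_iZ_w\Phi(x)]$, where $x=Z_wU_i^\top y$. This operator does not increase the $L^1$ norm. The product rule gives
$$\|\nabla f_i-\mathcal K_i\nabla f_{i-1}\|_1\le\|f_{i-1}\nabla\chi_i\|_1.\tag{5}$$

**Third Step: each block contracts.** Relabel the indices of a block as $1,\dots,r$. We claim that $\mathcal K_r\cdots\mathcal K_1$ has norm at most $1-\eta^2$ on $L^1$.

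Fix any orthonormal pair $x_0,v_0$, and let $(x_i,v_i)$ be its image after $i$ steps. Put
$$\bar v_i=\mathbb E[v_i\mid x_1,\dots,x_i],\qquad\chi=\prod_{i\le r}\chi_i(x_{i-1}).$$
For a vector field $\Psi$ with $\|\Psi\|_\infty\le1$, a change of variables gives
$$\int\langle\Psi,\mathcal K_r\cdots\mathcal K_1\Phi\rangle=\int\|\Phi(x_0)\|\;\mathbb E[\chi\,\langle\Psi(x_r),\bar v_r\rangle]\,dx_0,$$
where $v_0=\Phi(x_0)/\|\Phi(x_0)\|$. So it is enough to show $\mathbb E[\chi\|\bar v_r\|]\le1-\eta^2$ for every pair.

Suppose this fails. The matrices are independent, so
$$\bar v_i=\mathbb E[U_iZ_w\bar v_{i-1}\mid x_1,\dots,x_i].$$
Thus $\mathbb E\|\bar v_i\|^2$ is nonincreasing in $i$, and it stays in $[1-2\eta^2,1]$. Also $\bar v_i\perp x_i$, and the event $\|P_iZ_wx_{i-1}\|\le\eta$ fails with probability at most $\eta^2$.

Apply Lemma 3.7 on this event, conditionally on $x_1,\dots,x_{i-1}$, and apply Jensen's inequality off it. We obtain
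$$\mathbb E\,\mathrm{dist}(Z_w\bar v_{i-1},P_i)^2\le\tfrac43(2\eta^2+2\eta^2)+\eta^2\le7\eta^2.$$
Moreover, $\mathbb E\|v_{i-1}-\bar v_{i-1}\|^2=1-\mathbb E\|\bar v_{i-1}\|^2\le2\eta^2$. Therefore
$$\mathbb E\sum_{i\le r}\mathrm{dist}(Z_wv_{i-1},P_i)^2\le18r\eta^2<\tau^2/2.$$
By Markov's inequality, the vectors $Z_wv_{i-1}$ show that $w$ is trapped with probability above $1/2$. This contradicts $\theta'_w<1/2$.

**Fourth Step: conclusion.** Shrinking the radius of a cap by a factor $a\le1$ multiplies its measure by at least $a^{d-1}$. Integrating over the radius gives $\|\nabla\varphi_0\|_1\le d^2$. By (4), (5) and the third step,
$$\|\nabla f_L\|_1\le(1-\eta^2)^{L/r}d^2+2\theta_w/\eta\le d^{-4}+2\theta_w/\eta.$$
Fact 2.5 now gives $\mathrm{TV}(\varphi^w)\le\int(1-f_L)_+\le\theta_w+\pi\|\nabla f_L\|_1$, which implies (3). ∎

### 3.4 Hardness of the Game

**Lemma 3.9.** A protocol that wins the game with probability $0.6$ has $s\ge Md^2/(\Gamma T)$.

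*Proof.* Fix the random string so that the success probability is preserved. All expectations below are under the *null* distribution, in which the inputs are Haar and independent of $\beta$. The true distribution has density $\prod_t\lambda_t$ with respect to it.

Let $\mathcal G_t$ be generated by the layers $\mathbf U_1,\dots,\mathbf U_t$ and the messages of turns up to $t$. It is trivial for $t\le0$, and turn $T$ is empty. By the rectangle property, the players' inputs are independent given $\mathcal G_t$.

Let $\mu_t$ be the law of $\mathbf U_t$ given $\mathcal G_{t-1}$. Between times $t-g$ and $t-1$, only other teams speak or have layers revealed. So $\mu_t$ is a product over players and is determined by $\mathcal G_{t-g}$.

**First Step: a supermartingale below the likelihood.** Let $\varphi_\pm$ be the density of $V_\pm x_0$ when $\mathbf U_t\sim\mu_t$ and $x_0\sim\varphi_0$. It depends only on $\mu_t$ and $a_t$. Put $\delta_t=\mathrm{TV}(\varphi_+)+\mathrm{TV}(\varphi_-)$. Writing $y'=(-1)^{\beta_t}y$, define
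$$\kappa_t=\int\frac{\varphi_0(V_+^\top y)}{\max(1,\varphi_+(y))}\cdot\frac{\varphi_0(V_-^\top y')}{\max(1,\varphi_-(y'))}\,dy\le\lambda_t,\qquad W_t=\prod_{t'\le t}\kappa_{t'},$$
with $W_t=1$ for $t\le0$. Then
$$\mathbb E[\kappa_t\mid\mathcal G_{t-1},\beta]=\int\min(1,\varphi_+(y))\min(1,\varphi_-(y'))\,dy\in[1-\delta_t,1].\tag{6}$$
Thus $W_t$ is a nonnegative supermartingale given $\beta$. It is determined by $\mathcal G_t$ and $\beta_1,\dots,\beta_t$.

Write $\mathbf U_t^+$ and $\mathbf U_t^-$ for the two halves of the layer. Averaging over only one half gives
$$\mathbb E[\kappa_t\mid\mathcal G_{t-1},\beta,\mathbf U_t^\pm]\le1.\tag{7}$$

**Second Step: the entropy budget.** Let $D_t$ be the relative entropy of the layers $\mathbf U_{t+g},\mathbf U_{t+2g},\dots$ given $\mathcal G_t$. It is zero for $t\le0$. Let $D'_t$ be the same quantity given only $\mathcal G_{t-1}$ and $\mathbf U_t$. The chain rule and the length of a turn give
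$$\mathbb E[D'_t\mid\mathcal G_{t-1}]=D_{t-g}-\mathrm{KL}(\mu_t)\ge0,\qquad\mathbb E[D_t\mid\mathcal G_{t-1},\mathbf U_t]\le D'_t+2Ls.$$

By independence of the players, $D'_t$ is a sum of two nonnegative terms, each depending on only one half of $\mathbf U_t$. Using (7) and then the supermartingale property,
$$\mathbb E[W_tD_t]\le\mathbb E[W_{t-1}D'_t]+2Ls\le\mathbb E\big[W_{t-g}(D_{t-g}-\mathrm{KL}(\mu_t))\big]+2Ls.$$
Summing over $t$ and telescoping,
$$\sum_t\mathbb E[W_{t-g}\mathrm{KL}(\mu_t)]\le2LsT.\tag{8}$$

**Third Step: little mass is lost.** By (6),
$$\mathbb EW_{t-1}-\mathbb EW_t\le\mathbb E[W_{t-1}\delta_t]\le\mathbb E[W_{t-g}\delta_t].$$
For $t\le g$, the law $\mu_t$ is Haar and $\delta_t=0$. For $t>g$, the bits $\beta_{t-\ell},\dots,\beta_{t-1}$ make $a_t$ uniform and independent of $(W_{t-g},\mu_t)$.

The relative entropies of the tuples $U^\pm_{t,j}$ sum to at most $\mathrm{KL}(\mu_t)$. Applying Theorem 3.8 to each tuple gives
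$$\mathbb E[W_{t-g}\delta_t]\le\Gamma\,\mathbb E\Big[W_{t-g}\Big(\frac{\mathrm{KL}(\mu_t)}{Md^2}+\frac1M\sum_{j,\pm}\mathbf 1[U^\pm_{t,j}\in\mathcal B]\Big)\Big]+2d^{-3}.$$
We have $W_{t-g}\le\prod_{t'\le t-g}\lambda_{t'}$. This product has mean one and is independent of $\mathbf U_t$, so the indicators contribute at most $2\Gamma d^{-10}$. With (8) and $T\le d$,
$$1-\mathbb EW_T\le\Gamma sT/(Md^2)+o(1).$$

**Fourth Step: the referee fails.** Let $\mathcal F$ be the event of a wrong guess. The guess and $W_{T-1}$ are jointly independent of $\beta_T$, so $\mathbb E[W_{T-1}\mathbf 1_{\mathcal F}]=\frac12\mathbb EW_{T-1}$. By (6), the true failure probability is at least
$$\mathbb E[W_T\mathbf 1_{\mathcal F}]\ge\mathbb E[W_{T-1}\mathbf 1_{\mathcal F}]-(\mathbb EW_{T-1}-\mathbb EW_T)\ge\mathbb EW_T-\tfrac12.$$
Hence $\mathbb EW_T\le0.9$, and the lemma follows. ∎

### 3.5 Rewrite the Game as an SDP

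For a layer $t$ and an address $(j,w)$, write $V_w(U^-_{t,j})^\top V_w(U^+_{t,j})$ as a product of $K=2L(q+1)$ *gates*, splitting each $Z_w$ according to the bits of $w$.

- At a *private* position $i$, the gate is one player's matrix or its transpose. Round it to a matrix $G_{t,j,i}$ with $O(\log d)$-bit entries, within spectral distance $d^{-3}$.
- At a *public* position $i$, the gate is $N_i^{w_{k(i)}}$, for a fixed sign matrix $N_i$ and a fixed coordinate $k(i)$.

On vectors $\xi=(\xi_0,\dots,\xi_K)\in(\mathbb R^d)^{K+1}$, define symmetric matrices $H_i(G)$ and vectors $\psi_0,\psi_1$ by
$$\xi^\top H_i(G)\xi=\|\xi_i-G\xi_{i-1}\|^2,\qquad\psi_c^\top\xi=\langle e,\xi_K\rangle-(-1)^c\langle e,\xi_0\rangle.$$

**Lemma 3.10.** Let $G_1,\dots,G_K$ be the rounded gates of layer $t$ at address $a_t$. Then:

1. $\psi_{\beta_t}\psi_{\beta_t}^\top\preceq8K\sum_iH_i(G_i)+18d^{-2}I$.
2. Some $\xi$ satisfies $\|\xi_i\|\le2$ and $H_i(G_i)\xi=0$ for all $i$, and $(\psi_{1-\beta_t}^\top\xi)^2\ge1$.

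*Proof.* Every product of consecutive gates has norm at most two. By (1), the product $G=G_K\cdots G_1$ satisfies $\|G^\top e-(-1)^{\beta_t}e\|\le3/d$. Now
$$\psi_{\beta_t}^\top\xi=\langle e,\xi_K-G\xi_0\rangle+\langle G^\top e-(-1)^{\beta_t}e,\xi_0\rangle.$$
Telescoping gives $\|\xi_K-G\xi_0\|^2\le4K\sum_i\|\xi_i-G_i\xi_{i-1}\|^2$, which proves part 1. For part 2, take $\xi_i=G_i\cdots G_1e$. Then $|\psi_{1-\beta_t}^\top\xi|\ge2-3/d$. ∎

Let $\gamma$ be the largest power of two below $1/(1200K^2T)$. Note that $\gamma\ge18d^{-2}$.

By Hoeffding's inequality, there are a power of two $F=\Theta(\ell/\gamma)$ and points $o_1,\dots,o_F\in\mathbb F_2^\ell$ such that the unit vectors
$$z_x=F^{-1/2}\big((-1)^{\langle x,o_k\rangle}\big)_{k\le F}$$
satisfy $\langle z_x,z_{x'}\rangle^2\le\gamma$ for $x\ne x'$. Here $T\le F\le\Gamma T$. We pad keys and seeds with zeros to length $\ell$. For each $x'$, the map $z_x\mapsto z_{x+x'}$ is given by a diagonal sign matrix.

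**Lemma 3.11.** There is an encoding with at most $\Gamma(T^5+TM)$ variables and size at most $\Gamma(T^3d+TM)$.

*Proof.* Let $\zeta_{(j,w)}=z_j\otimes z_w$, and let $\Delta_t$ be the sign matrix with $\Delta_t\zeta_a=\zeta_{a+u_t}$. Besides $\nu$, the variables are:

- symmetric $F^2\times F^2$ matrices $\rho_t^0$ and $\rho_t^1$;
- scalars $\alpha_{t,i,j}$, for private $i$;
- symmetric $F\times F$ matrices $\sigma_{t,i,c}$, for public $i$ and $c\in\{0,1\}$.

The matrix $S(y)$ is the direct sum of the following constraints. The first group moves the pointer:
$$\begin{gathered}\rho_t^c\succeq0,\qquad\rho_1^0+\rho_1^1\succeq\zeta_0\zeta_0^\top,\qquad\rho_{t+1}^0+\rho_{t+1}^1\succeq(\Delta_t)^c\rho_t^c(\Delta_t)^c,\\ \nu I\succeq\rho_T^1,\qquad\nu\ge0.\end{gathered}\tag{9}$$
The second group limits the choice of gates:
$$\alpha_{t,i,j}\ge0,\qquad\sum_j\alpha_{t,i,j}\le1,\qquad z_w^\top\sigma_{t,i,c}z_w\le\gamma\ \text{ whenever }w_{k(i)}\ne c.\tag{10}$$
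The third group checks the planted bit of each layer:
$$\begin{aligned}\sum_c\rho_t^c\otimes\psi_c\psi_c^\top\preceq\gamma I&+8K\sum_{i\text{ private}}\sum_j\alpha_{t,i,j}\,z_jz_j^\top\otimes I\otimes H_i(G_{t,j,i})\\&+8K\sum_{i\text{ public}}\sum_cI\otimes\sigma_{t,i,c}\otimes H_i(N_i^c).\end{aligned}\tag{11}$$

The counts follow from $F\le\Gamma T$. Only the coefficients of the variables $\alpha_{t,i,j}$ depend on the input, and each depends on a single gate. This gives locality.

**Proof of Completeness.** Set $\rho_t^{\beta_t}=\zeta_{a_t}\zeta_{a_t}^\top$, $\alpha_{t,i,j_t}=1$ and $\nu=\beta_T$. Set $\sigma_{t,i,c}=z_{w_t}z_{w_t}^\top$ for $c=(w_t)_{k(i)}$. All other variables are zero. Then (9) and (10) hold. The right side of (11) dominates
$$\zeta_{a_t}\zeta_{a_t}^\top\otimes\Big(\gamma I+8K\sum_iH_i(G_i)\Big),$$
so (11) follows from part 1 of Lemma 3.10.

**Proof of Soundness.** First let $y_0=0$. Evaluate (11) on $\zeta_{a_t}\otimes\xi$, with $\xi$ from part 2 of Lemma 3.10. The true gates contribute zero. Every other gate $G$ has $\xi^\top H_i(G)\xi\le36$. By (10) and the near orthogonality of the $z_j$, the other gates at each position carry total weight at most $\gamma$. Hence
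$$\zeta_{a_t}^\top\rho_t^{1-\beta_t}\zeta_{a_t}\le4(K+1)\gamma+288K^2\gamma\le300K^2\gamma\le\frac1{4T}.$$

By induction with (9), $\zeta_{a_t}^\top\rho_t^{\beta_t}\zeta_{a_t}\ge1-t/(4T)$. Thus $\nu\ge\frac34\beta_T$.

This argument adds polynomially many scalar consequences of the constraints, with polynomially bounded multipliers. Relaxing each constraint by $y_0I$ therefore costs at most $d^{O(1)}y_0$. ∎

### 3.6 More Constraints than Rows

The size in Lemma 3.11 exceeds $M$, because (10) has one inequality per key. We remove this restriction at the price of more variables.

**Lemma 3.12.** If $MT^6\le d^2$, there is a randomized encoding with at most $\Gamma T^3M$ variables and size at most $\Gamma T^3d$. Its randomness is public. For each input, soundness holds with probability $1-o(1)$.

*Proof.*

**First Step: one system per key.** Write $u_t=(u'_t,u''_t)$, and now let $\Delta_tz_w=z_{w+u''_t}$. Give each pair $(t,j)$ its own scalars $\omega,\nu_{t,j},\alpha_i$ and its own symmetric $F\times F$ matrices $\rho^c_{t,j},\sigma_{i,c}$. Let $S_{t,j}(y)\succeq0$ collect the homogeneous constraints
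$$\rho^c_{t,j}\succeq0,\qquad\nu_{t,j}I\succeq\rho^1_{t,j},\qquad z_w^\top\sigma_{i,c}z_w\le\gamma\omega\ \text{ whenever }w_{k(i)}\ne c,$$
$$\rho^0_{t,j}+\rho^1_{t,j}\succeq(\Delta_{t-1})^c\,\rho^c_{t-1,\,j+cu'_{t-1}}(\Delta_{t-1})^c\qquad(t\ge2),$$
$$\sum_c\rho^c_{t,j}\otimes\psi_c\psi_c^\top\preceq\gamma\omega I+8K\sum_{i\text{ private}}\alpha_iI\otimes H_i(G_{t,j,i})+8K\sum_{i\text{ public},\,c}\sigma_{i,c}\otimes H_i(N_i^c).$$
Pad these systems to a common size $d'=\Theta(KFd)$.

A *family* consists of the $M$ copies of one scalar variable or matrix entry, as $j$ varies. For fixed $t$ we can write
$$S_{t,j}(y)=\sum_fy_{f,j}A_{f,j},$$
where $f$ ranges over $O(KF^2)$ families and $j\mapsto y_{f,j}$ enumerates family $f$. Each $A_{f,j}$ has spectral norm $O(K)$, so $\|A_{f,j}\|_F=O(K\sqrt{d'})$.

The traces of these matrices are bounded as follows:

- $O(Kd')$ for each of the $O(K)$ scalars;
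- $O(Kd)$ for each of the $O(KF)$ diagonal entries;
- $O(d/F)$ for each off-diagonal entry.

Hence $\sum_f|\mathrm{tr}A_{f,j}|\le B$ for an input-independent integer $B=O(K^2d')$.

**Second Step: superposition.** Draw independent uniform matrices $E_j\in\{\pm D^{-1/2}\}^{D\times d'}$, where $D=\Gamma Td'$ is a sufficiently large power of two. View each family as a $\sqrt M\times\sqrt M$ matrix. The encoding does not impose the systems $S_{t,j}\succeq0$ separately. Its constraints are:

- (i) $\rho^0_{1,0}+\rho^1_{1,0}\succeq z_0z_0^\top$, and the family $(\nu_{T,j})_j$ has spectral norm at most $\nu$;
- (ii) every family has nuclear norm at most one;
- (iii) $\sum_j\mathrm{tr}\,S_{t,j}(y)\le B$ for every $t$;
- (iv) $\sum_jE_jS_{t,j}(y)E_j^\top\succeq0$ for every $t$.

Recall that $\|Y\|_*\le1$ exactly when $\begin{pmatrix}Y_1&Y\\Y^\top&Y_2\end{pmatrix}\succeq0$ for some $Y_1,Y_2$ of total trace at most two. So each norm constraint takes size $O(\sqrt M)$ and $O(M)$ extra variables. The stated counts and locality follow.

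For completeness, let the variables of $(t,j)$ vanish unless $j=j_t$. For $j=j_t$, take $\omega=\alpha_i=1$, $\nu_{t,j}=\beta_t$ and $\rho^{\beta_t}_{t,j}=z_{w_t}z_{w_t}^\top$, and choose $\sigma$ as before. Every $S_{t,j}$ is positive semidefinite and vanishes for $j\ne j_t$. Each family has at most one nonzero entry, of magnitude at most one. So (i)–(iv) hold with $\nu=\beta_T$.

**Third Step: recovering the true system.** Fix $t$ and a unit vector $v$ independent of the $E_j$. We claim that with probability $1-O(d^{-5})$, every feasible $y$ satisfies
$$v^\top S_{t,j_t}(y)v\ge-\gamma.\tag{12}$$

Condition on $E_{j_t}$. By Lemma 2.4 we may assume that $E_{j_t}^\top u=v$ for some $u$ with $\|u\|\le2$. For $j\ne j_t$, put
$$\Xi_{f,j}=u^\top E_jA_{f,j}E_j^\top u-\|u\|^2\mathrm{tr}A_{f,j}/D,$$
and put $\Xi_{f,j_t}=0$. Evaluating (iv) on $u$ gives
$$0\le v^\top S_{t,j_t}v+\frac{\|u\|^2}{D}\sum_{j\ne j_t}\mathrm{tr}\,S_{t,j}+\sum_f\sum_jy_{f,j}\Xi_{f,j}.$$
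By (ii) we have $|y_{f,j}|\le1$, so $|\mathrm{tr}\,S_{t,j_t}|\le B$. By (iii), the middle term is then at most $8B/D$.

Arrange $\Xi_f$ as a matrix in the same way as family $f$. Its entries are independent and centered. By Lemma 2.4, they have exponential tails at scale $O(K\sqrt{d'}/D)$. Symmetrization and Lemma 2.1 give $\|\Xi_f\|\le\Gamma M^{1/4}\sqrt{d'}/D$ with probability $1-d^{-10}$.

By (ii) and the duality of the nuclear and spectral norms, the last term is at most
$$\Gamma T^2M^{1/4}\sqrt{d'}/D\le\Gamma d'/D.$$
Here we used $MT^6\le d^2$ and $d'\ge Td$. The choice of $D$ now gives (12).

**Fourth Step: soundness.** Repeat the soundness argument of Lemma 3.11 in the systems $S_{t,j_t}$, using $z_{w_t}$ in place of $\zeta_{a_t}$ and the bound $\omega\le1$ from (ii). In each layer, it evaluates $S_{t,j_t}$ on $O(K)$ unit vectors, with multipliers summing to at most $300K^2$.

These vectors do not depend on the $E_j$, so (12) holds for all of them with probability $1-o(1)$. Each layer then loses an additional $300K^2\gamma\le1/(4T)$. With (i), we obtain $\nu\ge\beta_T/2$. All multipliers are again polynomially bounded, which handles $y_0>0$. ∎
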